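# Coerciveness of the Natural Residual and Solvability of Nonlinear Second-Order Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hayashi, Yamashita and Fukushima proved that the natural residual merit function for the second-order cone complementarity problem (SOCCP) is coercive when the underlying function is strongly monotone. We replace this sufficient condition by a necessary and sufficient one. We treat the general mixed SOCCP given by a continuous mapping with a property that we call the Peirce $P_0$ property. In the standard form, this covers monotone, Cartesian $P_0$ and uniformly nonsingular functions. We prove that, for such mappings, the merit function is coercive if and only if every translate of the problem has a solution. For continuous monotone functions we also compute the exact limit inferior of the residual at infinity, and show that coerciveness amounts to feasibility for every constant term. Examples show that translations of the variable are needed, and that the equivalence fails under the uniform $P$ property of Tao and Gowda.

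## 1 Introduction

The subject of this paper is the second-order cone complementarity problem (SOCCP) in the mixed form of [8]:

$$
\text{find }(x,y,\zeta)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^l\ \text{ with }\ x\in\mathcal K,\ \ y\in\mathcal K,\ \ x^Ty=0,\ \ F(x,y,\zeta)=0. \tag{1.1}
$$

Here $F:\mathbb R^{2n+l}\to\mathbb R^{n+l}$ is continuous, $\mathcal K=\mathcal K^{n_1}\times\dots\times\mathcal K^{n_m}$, and

$$
\mathcal K^\nu=\{(z_0,\bar z)\in\mathbb R\times\mathbb R^{\nu-1}\mid \|\bar z\|\le z_0\}.
$$

The KKT conditions of a second-order cone program (SOCP) have this form. If $l=0$ and $F(x,y)=f(x)-y$, we speak of the *standard form*. If in addition all $n_i$ equal 1, we have the nonlinear complementarity problem (NCP).

Let $[\,\cdot\,]_+$ be the projection onto $\mathcal K$, and let $\Phi(x,y)=x-[x-y]_+$ be the natural residual. The merit functions for (1.1) and for the standard form are

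$$
\Psi(x,y,\zeta)=\tfrac12\|\Phi(x,y)\|^2+\tfrac12\|F(x,y,\zeta)\|^2,\qquad \tilde\Psi(x)=\|\Phi(x,f(x))\|.
$$

A merit function is *coercive* if all its level sets are bounded. This property keeps the iterates of descent methods bounded.

Hayashi, Yamashita and Fukushima [9] asked when $\Psi$ is coercive. Their main theorem [9, Theorem 3.1] states that $\tilde\Psi$ is coercive for a strongly monotone $f$ on a single cone. They noted an extension to uniform Cartesian $P$ functions [9, Property 1], and asked whether the condition can be weakened.

Later work has dealt with several nonmonotone classes. Tao and Gowda [17] proved solvability under $P_0$ and $R_0$ properties on Euclidean Jordan algebras. Pan and Chen [14] extended the regularization theory of Facchinei and Kanzow [6] to Cartesian $P_0$ functions, a notion going back to Chen and Qi [3]. They also studied the growth of other merit functions [15]. Chua and Yi [4] introduced uniformly nonsingular functions. A complete answer is classical for the linear NCP. By the theorem of Aganagić and Cottle [1] (see also [5, Section 3.9]), a $P_0$ matrix gives a solvable problem for every constant term if and only if it is an $R_0$ matrix, which means that $\tilde\Psi$ is coercive.

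Our first purpose is to give an equally complete answer for nonlinear SOCCPs. Consider the translated problems

$$
\mathrm{SOCCP}(a,b,h):\quad x-a\in\mathcal K,\ \ y-b\in\mathcal K,\ \ (x-a)^T(y-b)=0,\ \ F(x,y,\zeta)=h .
$$

We show that, if $F$ is continuous and has the Peirce $P_0$ property (Definition 2.1), then **$\Psi$ is coercive if and only if all these problems are solvable**. No growth condition, differentiability or uniqueness of solutions is assumed. Within this class, therefore, every existence theorem with translation-invariant hypotheses is also a coerciveness theorem, and the results of [9] are two instances. To our knowledge, the equivalence is new even for the NCP with a continuous $P_0$ function.

Our second purpose is to make the answer explicit for continuous monotone $f$. We determine $\liminf_{\|x\|\to\infty}\tilde\Psi(x)$, the level at which the level sets cease to be bounded.

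Section 2 introduces the notation and the class of mappings. Section 3 proves the main theorem. Section 4 treats monotone functions and KKT systems. Section 5 gives examples, and Section 6 contains closing remarks.

## 2 Preliminaries

### 2.1 Spectral Factorization

Consider one cone $\mathcal K^\nu$ with $\nu\ge2$. A unit vector $\omega\in\mathbb R^{\nu-1}$ determines a *frame*

$$
c_1=\tfrac1{\sqrt2}(1,\omega),\qquad c_2=\tfrac1{\sqrt2}(1,-\omega).
$$

These are the usual spectral vectors, scaled to unit length. Every frame satisfies $c_1+c_2=\sqrt2\,e$, where $e=(1,0,\dots,0)$. The *coordinates* of $z=(z_0,\bar z)$ in the frame are

$$
z_1=c_1^Tz,\qquad z_2=c_2^Tz,\qquad z_3=z-z_1c_1-z_2c_2 .
$$

Thus $z_1,z_2$ are scalars and $z_3$ is a vector orthogonal to $c_1,c_2$. This is the Peirce decomposition of $z$. We have

$$
z\in\mathcal K^\nu\iff z_1\ge0,\ \ z_2\ge0,\ \ \|z_3\|^2\le2z_1z_2. \tag{2.1}
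$$

A *frame of $z$* is a frame in which $z_3=0$. If $\bar z\neq0$, one is given by $\omega=\bar z/\|\bar z\|$. If $\bar z=0$, any frame will do. In a frame of $z$, the projection $[z]_+$ is obtained by replacing $z_1,z_2$ with their positive parts [8, Proposition 3.3].

For $\nu=1$ the only frame is $c_1=e=1$, and all terms with index 2 or 3 are omitted. For a product cone we write $x=(x^1,\dots,x^m)$ and define $e$ blockwise.

### 2.2 Merit Function

Let $\mathcal C=\{(p,q)\in\mathcal K\times\mathcal K\mid p^Tq=0\}$. By Moreau's decomposition, $\mathcal C$ consists of the pairs $([z]_+,[-z]_+)$. Hence

$$
\Phi(x,y)=r\iff (x-r,\,y-r)\in\mathcal C. \tag{2.2}
$$

Membership in $\mathcal C$ is decided block by block. In each block, a pair $(p,q)\in\mathcal C$ has a common frame, in which $p_1q_1=p_2q_2=0$.

In the standard form with continuous $f$, the function $\Psi$ is coercive if and only if $\tilde\Psi$ is. One direction follows from $\Psi(x,f(x))=\frac12\tilde\Psi(x)^2$. For the other, as in [9], use $\tilde\Psi(x)\le\|\Phi(x,y)\|+\|f(x)-y\|$. If $\tilde\Psi$ is coercive, this bounds $x$ on each level set of $\Psi$, and continuity of $f$ then bounds $y$.

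### 2.3 Peirce $P_0$ Property

For one cone, let $\mathcal D$ be the set of matrices that act, in some frame, as

$$
Dz=d_1z_1c_1+d_2z_2c_2+d_3z_3,\qquad d_1,d_2,d_3\ge0 .
$$

For a product cone, $\mathcal D$ consists of the block diagonal matrices with such blocks. All these matrices are symmetric and positive semidefinite. They include the Jacobians of the smoothed projections in [9, (4.9)]. We write $U\in\mathcal DW$ if $U=DW$ for some $D\in\mathcal D$.

**Definition 2.1** The mapping $F$ has the *Peirce $P_0$ property* if

$$
T_D(x,y,\zeta)=\bigl(x+Dy,\ F(x,y,\zeta)\bigr)
$$

is injective for every $D\in\mathcal D$. A function $f:\mathbb R^n\to\mathbb R^n$ has this property if $F(x,y)=f(x)-y$ does, that is, if $x\mapsto x+Df(x)$ is injective for every $D\in\mathcal D$.

The use of $\mathcal D$ follows Chua and Yi [4]. The idea of comparing points on a common level set of $F$ follows Monteiro and Pang [11].

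**Proposition 2.1** *A continuous function $f$ has the Peirce $P_0$ property in each of the following cases.*

(a) *$f$ is a Cartesian $P_0$ function: for $x\ne x'$ there is a block $i$ with $x^i\neq x'^i$ and $(x^i-x'^i)^T(f^i(x)-f^i(x'))\ge0$. This includes all monotone functions.*

(b) *$f$ is uniformly nonsingular: there is $\alpha>0$ with $\|f(x)-f(x')+D(x-x')\|\ge\alpha\|x-x'\|$ for all $x,x'$ and all $D\in\mathcal D$.*

*Proof.* Suppose that $x\ne x'$ and $x-x'=-Dv$, where $v=f(x)-f(x')$.

(a) In every block with $x^i\ne x'^i$ we have $(x^i-x'^i)^Tv^i=-(v^i)^TD_iv^i<0$, a contradiction.

(b) Let $E$ be the orthogonal projector onto $\ker D$. For $\tau>0$ we have $(D+\tau E)^{-1}\in\mathcal D$. For small $\tau$, Brouwer's theorem gives $s_\tau$ in the unit ball of $\ker D$ with $s_\tau=-\tau E(f(x+s_\tau)-f(x'))$. Then $s_\tau\to0$ as $\tau\downarrow0$, and

$$
f(x+s_\tau)-f(x')+(D+\tau E)^{-1}(x+s_\tau-x')=(I-E)\bigl(f(x+s_\tau)-f(x)\bigr)\to0 .
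$$

This contradicts uniform nonsingularity. ∎

## 3 Coerciveness of Merit Function and Solvability

The main step is to turn an unbounded sequence in a level set of $\Psi$ into a translated problem without solutions. We prepare four lemmas, all of which concern a single cone $\mathcal K^\nu$. The first gives ways to verify that $U\in\mathcal DW$.

**Lemma 3.1** *Fix a frame.*

(a) *If $U_3=0$, and if $U_j=0$ or $U_jW_j>0$ for each $j=1,2$, then $U\in\mathcal DW$.*

(b) *If $W_3=0$, $W_1>W_2$, and $U_jW_j>0$ for $j=1,2$, then $U\in\mathcal DW$.*

(c) *If $U^{(k)}\to c_1$ and $W^{(k)}\to W$, where $W_1>0$, $W_2\ge0$ and $W_3\ne0$, then $U^{(k)}\in\mathcal DW^{(k)}$ for all large $k$.*

*Proof.* For (a), take $d_3=0$, and take $d_j=U_j/W_j$ if $U_j\neq0$ and $d_j=0$ otherwise.

For the other parts we rotate the frame. Given orthonormal $\omega,\xi\in\mathbb R^{\nu-1}$, put

$$
\omega_\theta=\cos\theta\,\omega-\sin\theta\,\xi,\qquad \xi_\theta=\sin\theta\,\omega+\cos\theta\,\xi,
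$$

$$
L_\theta(z)=\bigl(z_0+\omega_\theta^T\bar z,\ \ z_0-\omega_\theta^T\bar z,\ \ \xi_\theta^T\bar z\bigr).
$$

Using the frame determined by $\omega_\theta$, we obtain the following fact.

$(*)$ If $\bar U,\bar W\in\operatorname{span}\{\omega,\xi\}$, and corresponding components of $L_\theta(U)$ and $L_\theta(W)$ have positive products, then $U\in\mathcal DW$.

(b) Let $\omega$ determine the given frame. If $U_3=0$, apply (a). Otherwise write $U_3=\|U_3\|(0,\xi)$. We have $\bar W=\beta\omega$ with $\beta>0$. For small $\theta>0$, the first two products in $(*)$ are positive by continuity. The third component of $L_\theta(U)$ is close to $\|U_3\|$, and that of $L_\theta(W)$ is $\beta\sin\theta>0$. So $(*)$ applies.

(c) Write $W_3=\|W_3\|(0,\xi)$. Then $L_0(W)=(\sqrt2W_1,\sqrt2W_2,\|W_3\|)$, and the second component of $L_\theta(W)$ has derivative $\|W_3\|>0$ at $\theta=0$. Also

$$
L_\theta(c_1)=\tfrac1{\sqrt2}(1+\cos\theta,\ 1-\cos\theta,\ \sin\theta).
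$$

Fix a small $\theta>0$ for which all components of $L_\theta(W)$ and $L_\theta(c_1)$ are positive. Gram–Schmidt orthonormalization of $\bar U^{(k)},\bar W^{(k)}$ gives pairs $(\omega^{(k)},\xi^{(k)})\to(\omega,\xi)$. For large $k$, fact $(*)$ applies with these pairs and the fixed $\theta$. ∎

The next lemma handles two vectors that may grow at unrelated rates.

**Lemma 3.2** *Let $\nu\ge2$ and fix a frame. Let*

$$
U^{(k)}=\lambda_kc_1-p,\qquad W^{(k)}=v^{(k)}-\mu_kc_2,
$$

*where $\lambda_k\to\infty$, $0\le\mu_k\to\mu\in[0,\infty]$ and $v^{(k)}\to v$. If $p_2>0$, $v_1>0$ and $v_2<\mu$, then $U^{(k)}\in\mathcal DW^{(k)}$ for all large $k$.*

*Proof.* Let $t_k=\max\{\lambda_k,\mu_k\}$. For large $k$, define a frame $(c_1',c_2')$, depending on $k$, by

$$
\omega'=\bar U^{(k)}/\|\bar U^{(k)}\|\ \text{ if }\mu_k\le\lambda_k,\qquad \omega'=\bar W^{(k)}/\|\bar W^{(k)}\|\ \text{ otherwise}.
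$$

In both cases the vector being normalized is $t_k\omega/\sqrt2+O(1)$. Thus $\omega'=\omega+O(t_k^{-1})$, and

$$
c_1^Tc_2'=c_2^Tc_1'=\tfrac14\|\omega-\omega'\|^2=O(t_k^{-2}).
$$

It follows that

$$
c_1'^TU^{(k)}\to\infty,\qquad c_2'^TU^{(k)}\to-p_2<0,\qquad c_1'^TW^{(k)}\to v_1>0,\qquad c_2'^TW^{(k)}\to v_2-\mu<0,
$$

where the last limit may be $-\infty$. In the frame $(c_1',c_2')$, apply Lemma 3.1(a) if $\mu_k\le\lambda_k$, and Lemma 3.1(b) otherwise. ∎

The third lemma constructs the translation. The signs in $b$ are those used for the Aganagić–Cottle theorem [1, 5]. Removing the divergent coordinates to obtain a bounded comparison sequence is a device familiar from the NCP [6]. Here we must also compare pairs whose frames are unrelated.

**Lemma 3.3** *Suppose that $\Phi(x^{(k)},y^{(k)})\to r$, and let $\eta>0$. After passing to a subsequence, there exist $a\in r+\mathcal K^\nu$ and $b$ with $\|b-r\|\le\sqrt2\,\eta$ having the following property. For every $(u,v)\in(a,b)+\mathcal C$ there is a sequence $u^{(k)}\to u$ such that, for every sequence $v^{(k)}\to v$,*

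$$
x^{(k)}-u^{(k)}\in\mathcal D\,(v^{(k)}-y^{(k)})\quad\text{for all large }k. \tag{3.1}
$$

*Proof.* Let $r^{(k)}=\Phi(x^{(k)},y^{(k)})$. By (2.2), the vectors $x^{(k)}-r^{(k)}$ and $y^{(k)}-r^{(k)}$ have a common frame, given by some $\omega^{(k)}$. Order it so that the first coordinate of $x^{(k)}-r^{(k)}$ is at least the second. Along a subsequence, $\omega^{(k)}\to\omega$. Choose orthogonal matrices $Q_k=\operatorname{diag}(1,\bar Q_k)\to I$ with $\bar Q_k\omega=\omega^{(k)}$, taking $Q_k=1$ if $\nu=1$. Put

$$
p^{(k)}=Q_k^T(x^{(k)}-r^{(k)}),\qquad q^{(k)}=Q_k^T(y^{(k)}-r^{(k)}).
$$

We have $Q_k\mathcal DQ_k^T=\mathcal D$. Also, $z^{(k)}\to z$ if and only if $Q_k^T(z^{(k)}-r^{(k)})\to z-r$. It therefore suffices to prove the lemma for $(p^{(k)},q^{(k)})\in\mathcal C$ with $r=0$, and then to add $r$ to $a$ and $b$.

All $p^{(k)}$ and $q^{(k)}$ have the frame $(c_1,c_2)$ determined by $\omega$, and $p_1^{(k)}\ge p_2^{(k)}$. Passing to a subsequence, we assume that their first two coordinates converge in $[0,\infty]$. Let $N=\{j\mid p_j^{(k)}\to\infty\}$, and define

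$$
a=\sum_{j\notin N}\Bigl(\lim_kp_j^{(k)}\Bigr)c_j,\qquad b=\eta\sum_{j\in N}c_j-\eta\sum_{j\notin N}c_j .
$$

Let $(u,v)=(a+p,b+q)$ with $(p,q)\in\mathcal C$. Set $u^{(k)}=p+\sum_{j\notin N}p_j^{(k)}c_j$, so that $u^{(k)}\to u$. Given $v^{(k)}\to v$, we must show that $U^{(k)}\in\mathcal DW^{(k)}$ for large $k$, where

$$
U^{(k)}=\sum_{j\in N}p_j^{(k)}c_j-p,\qquad W^{(k)}=v^{(k)}-q^{(k)} .
$$

**Case 1.** $N=\emptyset$.

Here $U^{(k)}=-p$. Let $(c_1',c_2')$ be a common frame of $p$ and $q$. Then $b=-\eta(c_1'+c_2')$. If $c_j'^Tp>0$, then $c_j'^Tq=0$, and so

$$
c_j'^TW^{(k)}\le c_j'^Tv^{(k)}\to-\eta .
$$

Lemma 3.1(a) applies in this frame.

**Case 2.** $N$ contains every index.

For large $k$ we have $q^{(k)}=0$ and $U^{(k)}\in\operatorname{int}\mathcal K^\nu$. Also $W^{(k)}\to b+q\in\operatorname{int}\mathcal K^\nu$. Lemma 3.1(a) applies in a frame of $U^{(k)}$.

These two cases settle $\nu=1$. In the remaining cases $\nu\ge2$ and $N=\{1\}$. Write $\lambda_k=p_1^{(k)}$ and $\mu_k=q_2^{(k)}\to\mu$. For large $k$ we have $q_1^{(k)}=0$, and therefore

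$$
U^{(k)}=\lambda_kc_1-p,\qquad W^{(k)}=v^{(k)}-\mu_kc_2 .
$$

The coordinates of $v$ are $v_1=q_1+\eta>0$, $v_2=q_2-\eta$ and $v_3=q_3$.

**Case 3.** $p_2=0$.

By (2.1), $p_3=0$. Thus $U^{(k)}=(\lambda_k-p_1)c_1$, while $W_1^{(k)}\to v_1>0$. Lemma 3.1(a) applies.

**Case 4.** $p_2>0$ and $v_2<\mu$.

This is Lemma 3.2.

**Case 5.** $p_2>0$ and $v_2\ge\mu$.

Now $\mu$ is finite and $q_2\ge\eta>0$. The identity $0=p^Tq=p_1q_1+p_2q_2+p_3^Tq_3$ forces $q_3\ne0$. We have $U^{(k)}/\lambda_k\to c_1$, and $W^{(k)}$ converges to a vector with coordinates $v_1>0$, $v_2-\mu\ge0$ and $q_3\neq0$. Since $\mathcal D$ is closed under positive scaling, Lemma 3.1(c) gives the conclusion. ∎

The last lemma concerns a smoothing function from [8]. Let $\hat g(t)=(\sqrt{t^2+4}+t)/2$. In a frame of $z$, put $g(z)=\hat g(z_1)c_1+\hat g(z_2)c_2$. Define

$$
\hat\Phi(x,y)=x-g(x-y).
$$

This function is continuous, and $\hat\Phi-\Phi$ is bounded because $0<\hat g(t)-\max\{t,0\}\le1$. The proof below uses the Nesterov–Todd scaling [13].

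**Lemma 3.4** *If $\hat\Phi(x,y)=\hat\Phi(x',y')$, then $x-x'\in\mathcal D(y'-y)$.*

*Proof.* Let $r$ be the common value, and put $p=x-r$, $q=y-r$, $p'=x'-r$, $q'=y'-r$. Since $\hat g(t)-t=1/\hat g(t)$, the vectors $p,q$ lie in $\operatorname{int}\mathcal K^\nu$ and satisfy $q_j=1/p_j$ in a common frame. The same holds for $p',q'$. If $\nu=1$, then $p-p'=pp'(q'-q)$.

For $\nu\ge2$, let $J=\operatorname{diag}(1,-I)$, $\alpha=(p^TJp)^{1/2}$ and $\alpha'=(p'^TJp')^{1/2}$. Then $q=2Jp/\alpha^2$ and $q'=2Jp'/\alpha'^2$. Put

$$
s=\frac p\alpha+\frac{p'}{\alpha'}\in\operatorname{int}\mathcal K^\nu,\qquad P=\frac{2ss^T}{s^TJs}-J .
$$

In a frame of $s$, the matrix $P$ has $(d_1,d_2,d_3)=(s_1/s_2,\,s_2/s_1,\,1)$, so $P\in\mathcal D$. From $s^TJs=2s^TJp/\alpha=2s^TJp'/\alpha'$ we get $PJp/\alpha=p'/\alpha'$ and $PJp'/\alpha'=p/\alpha$. Hence $p-p'=\frac12\alpha\alpha'P(q'-q)$. ∎

We return to the product cone $\mathcal K$ and prove the main theorem.

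**Theorem 3.1** *Let $F$ be continuous and have the Peirce $P_0$ property.*

(a) *$\Psi$ is coercive if and only if $\mathrm{SOCCP}(a,b,h)$ has a solution for every $(a,b,h)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{n+l}$.*

(b) *Let $\rho\ge0$ and $\eta>0$. If $\mathrm{SOCCP}(a,b,h)$ has a solution whenever $\operatorname{dist}(a,\mathcal K)\le\rho$, $\|b\|\le\rho+\eta$ and $\|h\|\le\rho$, then the level set $\{\Psi\le\rho^2/2\}$ is bounded.*

*Proof.* We begin with (b), which implies the "if" part of (a). Suppose that the level set contains points $w^{(k)}=(x^{(k)},y^{(k)},\zeta^{(k)})$ with $\|w^{(k)}\|\to\infty$. Along a subsequence,

$$
\Phi(x^{(k)},y^{(k)})\to r,\qquad F(w^{(k)})\to h,\qquad \|r\|\le\rho,\quad\|h\|\le\rho .
$$

Apply Lemma 3.3 to the $m$ blocks in turn, with $\eta/\sqrt{2m}$ in place of $\eta$. Its conclusion survives passage to further subsequences. We obtain $a,b\in\mathbb R^n$ with $\operatorname{dist}(a,\mathcal K)\le\rho$ and $\|b\|\le\rho+\eta$ for which that conclusion holds on the product cone.

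By assumption, $\mathrm{SOCCP}(a,b,h)$ has a solution $\tilde w=(u,v,\chi)$. Let $u^{(k)}\to u$ be the sequence given by Lemma 3.3. The mapping $T_0(x,y,\zeta)=(x,F(x,y,\zeta))$ is a continuous injection of $\mathbb R^{2n+l}$ into itself. By invariance of domain, it is a homeomorphism onto an open set. Since $(u^{(k)},F(w^{(k)}))\to T_0(\tilde w)$, for large $k$ there are points

$$
\tilde w^{(k)}=(u^{(k)},v^{(k)},\chi^{(k)})\to\tilde w\quad\text{with}\quad F(\tilde w^{(k)})=F(w^{(k)}).
$$

By (3.1), for large $k$ there is $D_k\in\mathcal D$ with $x^{(k)}+D_ky^{(k)}=u^{(k)}+D_kv^{(k)}$. Thus $T_{D_k}(w^{(k)})=T_{D_k}(\tilde w^{(k)})$, and injectivity gives $w^{(k)}=\tilde w^{(k)}$. This is impossible, because $\tilde w^{(k)}$ converges.

The "only if" part uses a standard homeomorphism argument (compare [10]). Let $\Psi$ be coercive. Define $\hat\Phi$ blockwise, and put $\hat H(w)=(\hat\Phi(x,y),F(w))$ for $w=(x,y,\zeta)$. Lemma 3.4 and Definition 2.1 show that $\hat H$ is injective, so its range is open. Since $\hat\Phi-\Phi$ is bounded, $\|\hat H\|$ is coercive, so the range is also closed. Hence $\hat H$ is a homeomorphism of $\mathbb R^{2n+l}$.

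Given $(a,b,h)$, let

$$
B(w)=\hat H(w)-\bigl(\Phi(x-a,y-b),\ F(w)-h\bigr).
$$

This mapping is continuous, and it is bounded because $\hat\Phi-\Phi$ is bounded and $\Phi$ is Lipschitz continuous. By Brouwer's theorem, $B\circ\hat H^{-1}$ has a fixed point $s$. The point $w=\hat H^{-1}(s)$ satisfies $\hat H(w)=B(w)$, so it solves $\mathrm{SOCCP}(a,b,h)$. ∎

In the standard form, $h$ can be absorbed into $b$, and the translated problems become

$$
\mathrm{SOCCP}_f(a,b):\quad\text{find }p\text{ with }\bigl(p,\ f(a+p)-b\bigr)\in\mathcal C .
$$

**Corollary 3.1** *Let $f$ be continuous and have the Peirce $P_0$ property. Then $\tilde\Psi$ is coercive if and only if $\mathrm{SOCCP}_f(a,b)$ is solvable for all $a,b\in\mathbb R^n$.*

Strong monotonicity and the uniform Cartesian $P$ property are invariant under translations. For continuous $f$, each guarantees a solution [7, Theorem 2.3.3 and Section 3.5]. By Proposition 2.1(a), Corollary 3.1 therefore contains Theorem 3.1 of [9] and its extension under Property 1 of [9].

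## 4 Explicit Criteria for Monotone Problems

### 4.1 The Residual at Infinity

In this subsection $f:\mathbb R^n\to\mathbb R^n$ is continuous and monotone. For $p,q\in\mathcal K$, define

$$
\sigma(p,q)=\sup_{x\in\mathbb R^n}\{p^Tf(x)+q^Tx\}.
$$

This function is sublinear and lower semicontinuous. The set $\Sigma=\{(p,q)\in\mathcal K\times\mathcal K\mid\|p+q\|=1\}$ is compact, so we may put

$$
\delta=\min_{(p,q)\in\Sigma}\sigma(p,q)\in(-\infty,+\infty].
$$

The link between strict feasibility and boundedness of the solution set is classical [7, Section 2.4]. For cocoercive functions, Moursi [12] studied the range of the residual. We compute the residual at infinity for an arbitrary continuous monotone function, starting from the usual normalization argument.

**Lemma 4.1** *Let $(p^{(k)},q^{(k)})\in\mathcal C$, $\|p^{(k)}+q^{(k)}\|\to\infty$, $r^{(k)}\to r$ and $0\le\varepsilon_k\to0$. If*

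$$
f(r^{(k)}+p^{(k)})=r^{(k)}+q^{(k)}-\varepsilon_kp^{(k)}
$$

*for all $k$, then $\sigma(p,q)\le r^T(p+q)$ for some $(p,q)\in\Sigma$.*

*Proof.* Apply monotonicity to $r^{(k)}+p^{(k)}$ and a fixed $x$. Using complementarity and dropping the term $-\varepsilon_k\|p^{(k)}\|^2$, we get

$$
0\le (p^{(k)})^T(r^{(k)}-f(x))+(q^{(k)}-\varepsilon_kp^{(k)})^T(r^{(k)}-x)+(r^{(k)}-x)^T(r^{(k)}-f(x)).
$$

Let $t_k=\|p^{(k)}+q^{(k)}\|$, and take a subsequence along which $(p^{(k)},q^{(k)})/t_k\to(p,q)\in\Sigma$. Dividing by $t_k$ and passing to the limit gives $p^Tf(x)+q^Tx\le r^T(p+q)$ for every $x$. ∎

**Theorem 4.1** *If $f:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, then*

$$
\liminf_{\|x\|\to\infty}\tilde\Psi(x)=|\delta|. \tag{4.1}
$$

*Moreover, the following are equivalent.*

(i) *$\tilde\Psi$ is coercive.*

(ii) *$\delta=+\infty$.*

(iii) *For every $b\in\mathbb R^n$ there is $x\in\mathcal K$ with $f(x)-b\in\mathcal K$.*

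*Proof.* Denote the left-hand side of (4.1) by $L$. We first show $L\ge|\delta|$, for which we may assume $L<\infty$. Choose $\|x^{(k)}\|\to\infty$ with $r^{(k)}=\Phi(x^{(k)},f(x^{(k)}))\to r$ and $\|r\|=L$. By (2.2) and Lemma 4.1 with $\varepsilon_k=0$, we have $\delta\le L$. Since $x^{(k)}$ and $f(x^{(k)})$ lie in $r^{(k)}+\mathcal K$, we also have $\sigma(p,q)\ge(r^{(k)})^T(p+q)\ge-\|r^{(k)}\|$ on $\Sigma$. Thus $\delta\ge-L$.

Next we show $L\le|\delta|$, for which we may assume $\delta<\infty$. Let $(p^*,q^*)\in\Sigma$ attain $\delta$, and put $d=p^*+q^*$ and $r=\delta d$. For $p,q\in\mathcal K$ and $t>0$,

$$
\delta\,\|d+t(p+q)\|\le\sigma(p^*+tp,\,q^*+tq)\le\delta+t\,\sigma(p,q).
$$

Subtracting $\delta$, dividing by $t$ and letting $t\downarrow0$, we obtain $\sigma(p,q)\ge r^T(p+q)$. Consequently, for $\tau>0$ the vector $r_\tau=r-\tau e$ satisfies

$$
\sigma(p,q)>r_\tau^T(p+q)\quad\text{on }\Sigma. \tag{4.2}
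$$

For $\varepsilon>0$, the function $p\mapsto f(r_\tau+p)-r_\tau+\varepsilon p$ is continuous and strongly monotone, so its complementarity problem has a solution. By (4.2) and Lemma 4.1, these solutions stay bounded as $\varepsilon\downarrow0$. Taking an accumulation point and using (2.2), we find $x_\tau$ with $\Phi(x_\tau,f(x_\tau))=r_\tau$. If $x_\tau$ is unbounded as $\tau\downarrow0$, then $L\le\|r\|=|\delta|$.

Otherwise an accumulation point $x^*$ satisfies $(\hat p,\hat q):=(x^*-r,\,f(x^*)-r)\in\mathcal C$. Then

$$
\delta\ge (p^*)^Tf(x^*)+(q^*)^Tx^*=\delta+(p^*)^T\hat q+(q^*)^T\hat p\ge\delta ,
$$

so equality holds and $(p^*)^T\hat q=(q^*)^T\hat p=0$. Taking $x=tp^*$ in the definition of $\sigma$ and using monotonicity gives $\delta\ge(p^*)^Tf(0)+t(p^*)^Tq^*$ for all $t>0$. Hence $(p^*)^Tq^*=0$ as well. For $t\ge0$ and any $x$, it follows that

$$
\begin{aligned}
&(x^*+tp^*-x)^T\bigl(f(x^*)+tq^*-f(x)\bigr)\\
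&\qquad=(x^*-x)^T(f(x^*)-f(x))+t\bigl\{\delta-(p^*)^Tf(x)-(q^*)^Tx\bigr\}\ \ge0 .
\end{aligned}
$$

Letting $x$ approach $x^*+tp^*$ from every direction (Minty's argument) yields $f(x^*+tp^*)=f(x^*)+tq^*$. In particular $p^*\neq0$, since otherwise $q^*=0$ too. As $(\hat p+tp^*,\hat q+tq^*)\in\mathcal C$, the residual equals $r$ on the whole ray $x^*+tp^*$. Again $L\le|\delta|$, and (4.1) is proved.

Formula (4.1) shows that (i) and (ii) are equivalent. Corollary 3.1 with $a=0$ shows that (i) implies (iii). Finally, assume (iii) and let $(p,q)\in\Sigma$. If $p\ne0$, taking $b=te$ gives $\sigma(p,q)\ge t\,p^Te$ for all $t>0$, so $\sigma(p,q)=\infty$. If $p=0$, then $q\neq0$ and $\sigma(p,q)=\infty$ again. Thus (ii) holds. ∎

### 4.2 KKT Conditions of SOCP

Consider minimizing $\theta(\zeta)$ subject to $A\zeta+\beta\in\mathcal K$. The KKT conditions are (1.1) with

$$
F(x,y,\zeta)=\bigl(y-A\zeta-\beta,\ \nabla\theta(\zeta)-A^Tx\bigr).
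$$

Theorem 3.1 applies to this system directly, without the splitting of variables used in [9, Section 6].

**Corollary 4.1** *Let $\theta:\mathbb R^l\to\mathbb R$ be strictly convex and continuously differentiable. Then $\Psi$ is coercive if and only if both of the following hold.*

(i) *$Ad\in\operatorname{int}\mathcal K$ for some $d$.*

(ii) *$\theta(td)/t\to\infty$ as $t\to\infty$, for every $d\ne0$ with $Ad\in\mathcal K$.*

*Proof.* Suppose that two points have the same image under $T_D$, and let $\Delta$ denote differences between them. Then

$$
\Delta\zeta^T\Delta(\nabla\theta)=\Delta y^T\Delta x=-\Delta y^TD\Delta y\le0 .
$$

Strict convexity gives $\Delta\zeta=0$, and then $\Delta y=0$ and $\Delta x=0$. So $F$ has the Peirce $P_0$ property.

After a shift of the variables, the translated problems are the KKT systems of

$$
\text{minimize }\ \theta(\zeta)-s^T\zeta\quad\text{subject to }\ A\zeta+\beta'\in\mathcal K,
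$$

with $s$ and $\beta'$ arbitrary. Suppose that all these systems are solvable. The choice $\beta'=-e$ gives (i). If (ii) failed for some $d$, the program with $\beta'=0$ and $s$ a large multiple of $d$ would be unbounded below, and so would have no KKT point.

Conversely, (i) gives Slater's condition for every $\beta'$. By (ii), the objective and the feasible set have no common direction of recession, so the minimum is attained [16, Theorem 27.3]. Slater's condition then supplies a multiplier. Theorem 3.1(a) completes the proof. ∎

## 5 Examples

The first example shows that, even on a single cone, our class is larger than the union of the two classes in Proposition 2.1.

**Example 5.1** Let $\mathcal K=\mathcal K^n$ with $n\ge2$. Choose $s\in\mathcal K$ that is not a multiple of $e$, and let

$$
f(x)=\phi(x)\,e,\qquad \phi(x)=(s^Tx)^{1/3}.
$$

Suppose that $\Delta x=-D\Delta f$ for two points. If $\Delta\phi\ne0$, then, since $De\in\mathcal K$,

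$$
0<\Delta\phi\;s^T\Delta x=-(\Delta\phi)^2s^TDe\le0 .
$$

Hence $\Delta\phi=0$ and $\Delta x=0$, so $f$ has the Peirce $P_0$ property. It is not monotone, as any $\Delta x$ with $s^T\Delta x>0>e^T\Delta x$ shows. Thus it is not a Cartesian $P_0$ function on this single cone. It is not injective, so it is not uniformly nonsingular either.

Let $s\in\operatorname{int}\mathcal K$. Given $a$ and $b$, take a frame of $b$ with $b_1\ge b_2$. Let $t\ge0$ be the least number with $\phi(a+tc_1)\ge\sqrt2\,b_1$. Then $p=tc_1$ solves $\mathrm{SOCCP}_f(a,b)$, so $\tilde\Psi$ is coercive.

If instead $s$ lies on the boundary of $\mathcal K$, then $f$ and $\tilde\Psi$ vanish on the ray through $(s_0,-\bar s)$. Condition (iii) of Theorem 4.1 still holds, with $x$ a large multiple of $e$. So feasibility alone does not suffice in the Peirce $P_0$ class.

For affine $f$, the vector $a$ can be absorbed into $b$. For nonlinear $f$ it cannot be omitted from Corollary 3.1.

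**Example 5.2** Let $\mathcal K=\mathcal K^1\times\mathcal K^1$ and $f(s,t)=((t+1)^2s,\ t)$. This is a $P_0$ function. For every $b=(\beta,\beta')$, the problem $\mathrm{SOCCP}_f(0,b)$ has the unique solution

$$
t=\max\{\beta',0\},\qquad s=\max\{\beta,0\}/(t+1)^2 .
$$

Nevertheless $\tilde\Psi(s,-1)=1$ for all $s\ge0$.

Finally, we consider the *uniform $P$ property* of Tao and Gowda [17]. On $\mathcal K^n$ it reads as follows. There is $\alpha>0$ such that, whenever $u=x-x'$ and $v=f(x)-f(x')$ have linearly dependent parts $\bar u,\bar v$, the larger spectral value of the Jordan product $u\circ v=(u^Tv,\ u_0\bar v+v_0\bar u)$ is at least $\alpha\|u\|^2$. This property cannot replace ours in Corollary 3.1.

**Example 5.3** Let $\mathcal K=\mathcal K^3$. Let $R$ be the rotation of $\mathbb R^2$ through a right angle, and let $\psi$ apply $\arctan$ to each component. Define

$$
f(x)=\bigl(\gamma(x_0),\ -\bar x+R\psi(\bar x)\bigr),\qquad \gamma(t)=t+\tfrac14\,t\sin^2\bigl(\log(1+|t|)\bigr).
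$$

If $\bar u\neq0$, then $(R\bar u)^T\bar v=\bar u^T(\psi(\bar x)-\psi(\bar x'))>0$, so $\bar u$ and $\bar v$ are linearly independent. If $\bar u=0$, then $u\circ v=u_0v_0e$, and $u_0v_0\ge\frac34\|u\|^2$ because $\gamma'\ge\frac34$. Thus $f$ has the uniform $P$ property.

Fix $a$ and $b$. There is a constant $M$ such that, for all $t\ge0$ and all $p\in\mathcal K$ with $p_0=t$,

$$
p^T(f(a+p)-b)\ge t\,\bigl(\gamma(a_0+t)-t-M\bigr).
$$

Choose $t>0$ that makes the right-hand side positive. The variational inequality for $f(a+\cdot)-b$ on the compact convex set $\{p\in\mathcal K\mid p_0\le t\}$ has a solution $p$. Testing it with the origin gives $p^T(f(a+p)-b)\le0$. Hence $p_0<t$, and $p$ solves $\mathrm{SOCCP}_f(a,b)$.

On the other hand, there are arbitrarily large $t$ with $\gamma(t)=t$. For such $t$ and $x=(t,t,0)$, the vector $f(x)$ lies within $\pi/\sqrt2$ of $(t,-t,0)$, which is complementary to $x$. So $\tilde\Psi(x)\le\pi/\sqrt2$. All translated problems are solvable, but $\tilde\Psi$ is not coercive.

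## 6 Final Remarks

For continuous mappings with the Peirce $P_0$ property, coerciveness of the natural residual merit function is equivalent to solvability of all translated problems. This settles, within that class, how far the condition of [9] can be weakened. The norms of the Fischer–Burmeister function and the natural residual are bounded by constant multiples of each other [2]. Our characterizations of coerciveness therefore also hold for the Fischer–Burmeister merit function. The exact value (4.1) is asserted only for the natural residual.

Two restrictions remain. Lemmas 3.1–3.3 use the fact that a second-order cone has only two spectral values, and we have not proved Theorem 3.1 for other symmetric cones. Also, Definition 2.1 includes $D=0$. This is automatic in the standard form, but it excludes some mixed systems, such as the KKT conditions of many linear SOCPs.
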